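# Sharp Asymptotics for the Prior-Free Drawdown Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassang (2018) shows that a long-only investor facing two assets with bounded returns can hold her worst-case drawdowns against both to order $\sqrt N$ over $N$ periods. He describes the efficient frontier by a Bellman equation. This paper solves for that frontier to leading order in three regimes. Under bid–ask costs and large drawdown limits, it is a level set of a logarithmic mean. The minimax drawdown is then $\log(\kappa N)+o(1)$, where $\kappa$ is determined by the cost of hedging lookback options. Under a fixed fee and large limits, it is an explicit hyperbola, so the rate $\sqrt N$ is exact. Under proportional costs, with many small and nearly symmetric moves of small total variance, it is another explicit hyperbola. As a by-product, the minimax interval regret for two experts with losses in $[0,1]$ is within 2 of $\sqrt{N/2}$. The first result extends to many assets whose relative returns are symmetrically bounded.

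KEYWORDS: prior-free asset allocation, drawdown control, trading costs, lookback options, adaptive regret.

## 1 Introduction

Drawdown guarantees wear out. An investor may promise never to fall far behind bonds, and never to fall far behind stocks, over any stretch of time. Every market reversal makes these promises a little harder to keep together, and eventually one of them must break. How long can she keep both?

Chassang (2018) poses this problem as a game against nature. His Proposition 3 guarantees drawdowns of at most $h\sqrt N$ for some constant $h$, whatever the trading costs. His Proposition 4 represents the frontier of minimal drawdowns by a dynamic program, which he solves numerically. These results leave open the true growth rate of drawdowns, the shape of the frontier, and the role of costs.

This paper gives three answers, each with matching upper and lower bounds. Let $N^*$ be the longest horizon over which log-drawdown limits $D_0$ and $D_1$ can be honored, when returns are drawn from a given finite set.

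The first answer concerns bid–ask costs, possibly zero. As both limits grow,

$$N^*\sim\frac{\log(p_0/p_1)}{p_0-p_1},\qquad p_i=\kappa_ie^{-D_i}.$$

Here $\kappa_i$ is the per-period cost of hedging a lookback option on asset $i$. It is computed explicitly when there are no costs, and when moves are symmetric and exceed the cost of a round trip. The formula locates the minimax drawdown up to a vanishing additive error.

The second concerns a fee that lowers log-wealth by $f$ at every trade. As both limits grow, $N^*\sim D_0D_1/(2f\nu)$, where $1/\nu$ is the time that the relative log-price needs to rise by one unit and fall back. The exponent in Chassang's bound therefore cannot be improved for general costs, and its best asymptotic constant is $\sqrt{2f\nu}$.

The third concerns many small moves of size about $\sigma$, a proportional cost of about $\gamma$, and a small total variance. The frontier is then close to $D_0D_1=N\sigma(\sigma+2\gamma)/2$, with an explicit error bound. This is the regime nearest to Chassang's calibration.

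Relative drawdowns are known in online learning as adaptive, or interval, regret (Hazan and Seshadhri, 2009). The Fixed Share algorithm of Herbster and Warmuth (1998), which Singer (1997) carries over to portfolios with commissions, already yields $\log N+O(1)$ under proportional costs. The logarithmic rate is thus not new. The closest sharp result is due to Adamskiy et al. (2016), who prove that Fixed Share is exactly optimal for the mix loss. In financial terms, their trading is free and their assets can lose all value in one period. With bounded returns the answer is different: for 2% moves and costs of 20 basis points, the minimax drawdown is asymptotically about 8.3 below $\log N$. The strategy used here keeps the architecture of Fixed Share but executes its transfers through lookback hedges.

For two experts with bounded losses, Cover (1967) finds the minimax regret over the whole horizon, which is asymptotic to $\sqrt{N/2\pi}$. Koolen (2013) finds the corresponding Pareto frontier, and Harvey et al. (2020) find the optimal anytime constant. For the largest regret over all intervals, the gradient descent analysis of Zinkevich (2003) gives $\sqrt N$. Cesa-Bianchi et al. (2012), Panigrahy and Popat (2013) and, with switching costs, Daniely and Mansour (2019) give interval guarantees without sharp constants. To my knowledge, the constant $1/\sqrt2$ and the hyperbolic frontier are new. Grossman and Zhou (1993) and Hsieh (2026) study drawdown limits against a single benchmark.

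Several tools are borrowed. DeMarzo et al. (2006) link regret to robust option pricing. Lower bounds use shadow prices in the manner of Jouini and Kallal (1995). The adjusted variance $\sigma(\sigma+2\gamma)$ comes from Boyle and Vorst (1992) and Kusuoka (1995). The area argument of Section 5 is a discrete relative of the fact that curve shortening removes area at a constant rate (Gage and Hamilton, 1986).

Section 2 sets up the problem. Sections 3, 4 and 5 treat the three regimes, Section 6 allows more assets, and Section 7 lists what remains open. All proofs are in the Appendix.

## 2 Framework

### 2.1 Setup

**Returns.** Asset 0 is safe and asset 1 is risky. In each period $t=1,\dots,N$, nature picks gross returns $x_t=(x_t^0,x_t^1)$ from a finite set $M\subset(0,\infty)^2$. Let $u$ and $d$ be the largest and smallest values of $x^1/x^0$ on $M$, and assume $d<1<u$. Prices are $S_t^i=\prod_{s\le t}x_s^i$.

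**Allocations.** A strategy $\alpha$ chooses the share $a_t\in[0,1]$ of asset 1 as a function of past returns. Moving from the inherited share $a_{t^-}$ to $a_t$ costs a fraction $c(a_{t^-},a_t)$ of wealth, with $c(a,a)=0$. The first allocation is free. Wealth at date $t$ is measured before the next trade:

$$w_t=w_{t-1}\,[1-c(a_{t^-},a_t)]\,[(1-a_t)x_t^0+a_tx_t^1].$$

**Trading costs.** Under *bid–ask costs* $\gamma\ge0$, acquiring one dollar of an asset takes $e^\gamma$ dollars of the other. Under a *fixed fee* $f>0$, every trade multiplies wealth by $e^{-f}$.

Chassang's numerical specification $c=c_1|a-a'|$ lies between the bid–ask costs with $e^\gamma=1+c_1$ and $e^\gamma=1/(1-c_1)$. Drawdowns increase with costs, so its frontier lies between those two frontiers.

### 2.2 The drawdown frontier

**Definition 1** (drawdowns). *The loss against asset $i$ over $[s,t]$ is $\log(w_s/S_s^i)-\log(w_t/S_t^i)$. The worst-case drawdown $\overline{\mathcal D}^i_N(\alpha)$ is the largest such loss over all $0\le s\le t\le N$ and all sequences of returns.*

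**Definition 2** (attainable limits). *Limits $D=(D_0,D_1)$ are attainable at horizon $N$ if some strategy has $\overline{\mathcal D}^i_N(\alpha)\le D_i$ for each $i$. Let $N^*(D)$ be the largest such horizon. For $\beta\ge1$, let $\mathcal D^*_N(\beta)$ be the infimum of the $D_0$ for which $(D_0,\beta D_0)$ is attainable at horizon $N$.*

Chassang's frontier is the boundary of the attainable set, and $\beta$ is the ratio $\lambda_0/\lambda_1$ of his preference weights.

## 3 Bid–Ask Costs

### 3.1 Lookback hedges

An investor concentrated in asset $j$ must stay ready for a lasting rally in asset $i$. The rally may start at any date, so she needs a small holding of $i$ bought, in effect, at its lowest price.

**Definition 3** (hedging rate). *Let $\{i,j\}=\{0,1\}$. Measure values in units of $j$, and set $S=S^i/S^j$ and $Y_m=\max_{0\le s\le m}S_m/S_s$. A lookback hedge into $i$ starts with capital in asset $j$ and trades at dates $0,\dots,m$. It may borrow $j$ but never shorts $i$. On every path, it ends with no debt and a holding of $i$ worth at least $Y_m$. Let $\pi^i_m$ be the infimum of the capital required, and let $\kappa_i=\inf_{m\ge1}\pi^i_m/m$.*

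**Lemma 1.** *Under bid–ask costs $\gamma$, the following hold.*

*(i) The price $\pi_m^i$ depends on $M$ only through $(d,u)$, and $\pi^i_m/m\to\kappa_i>0$.*

*(ii) Let $\gamma=0$, and let $S_n$ be a product of $n$ independent mean-one variables with values in $\{d,u\}$. Then*

$$\kappa_0=\kappa_1=\exp\Big(-\sum_{n\ge1}\frac1n\,\mathbb E\min\{1,S_n\}\Big).$$

*(iii) If $d=1/u$ and $e^{2\gamma}<u$, then*

$$\kappa_0=\kappa_1=e^\gamma\Big(1-\frac1u\Big)\frac{u-e^{-2\gamma}}{2+u-e^{-2\gamma}}.$$

For $u=e^{0.02}$ and $\gamma=0.002$, this gives $\kappa_i\approx2.4\times10^{-4}$.

### 3.2 The frontier

Let $L(p,q)=(p-q)/\log(p/q)$ be the logarithmic mean, with $L(p,p)=p$.

**Proposition 1** (logarithmic-mean frontier). *Fix $M$ and bid–ask costs $\gamma\ge0$. As $\min\{D_0,D_1\}\to\infty$,*

$$N^*(D)\cdot L\big(\kappa_0e^{-D_0},\kappa_1e^{-D_1}\big)\to1 .$$

The two limits may grow at unrelated speeds.

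The intuition is as follows. Keeping the drawdown against asset 0 below $\rho_0$ requires $e^{-\rho_0}$ lookback hedges per unit of wealth. Paying for them raises the drawdown against asset 1 at rate $\dot\rho_1=\kappa_0e^{-\rho_0}$. Symmetrically, $\dot\rho_0=\kappa_1e^{-\rho_1}$. Proposition 1 gives the time this system takes to reach $(D_0,D_1)$.

**Corollary 1.** *Under the same assumptions, as $N\to\infty$,*

$$\mathcal D_N^*(1)=\log\big(L(\kappa_0,\kappa_1)N\big)+o(1),$$

$$\mathcal D_N^*(\beta)=\log N-\log\log N+\log\frac{\kappa_0}{\beta-1}+o(1)\quad\text{for fixed }\beta>1.$$

*Moreover, for each $\varepsilon>0$, a single strategy satisfies $\overline{\mathcal D}^i_N\le\log(\kappa_iN)+\varepsilon$ for both $i$ and all large $N$.*

## 4 Fixed Fees

A fixed fee rules out the small trades on which lookback hedges rely. Let $\mu_+=\log u$, $\mu_-=-\log d$, and $\nu=(1/\mu_++1/\mu_-)^{-1}$.

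**Proposition 2** (hyperbolic frontier). *Fix $M$ and a fixed fee $f>0$. As $\min\{D_0,D_1\}\to\infty$,*

$$N^*(D)\sim\frac{D_0D_1}{2f\nu}.$$

In words, nature can force a trade whenever it has had time to move the relative price up and back down by the tolerated amount. The investor can do no better, to leading order, than to trade on trailing stops whose widths grow like $\sqrt t$.

**Corollary 2** (best constant). *Fix $M$ and $f>0$. For every $h>\sqrt{2f\nu}$, a single strategy satisfies $\max_i\overline{\mathcal D}^i_N\le h\sqrt N$ for all large $N$ and every cost function $c\le1-e^{-f}$. Under the fixed fee $f$, no $h<\sqrt{2f\nu}$ can be guaranteed at large horizons.*

## 5 Small Moves

Proposition 1 is informative when $\kappa_iN$ is large. Five years of weekly 2% moves give $\kappa_iN\approx0.06$, which calls for a different analysis.

### 5.1 A linear game

In the *linear game* $(\sigma,\gamma)$, nature picks $\xi_t\in[-\sigma,\sigma]$. Asset 0 gains $0$ and asset 1 gains $\xi_t$. The investor gains $a_t\xi_t-\gamma|a_t-a_{t-1}|$, with $a_0=a_1$. Losses over an interval are differences of summed gains, and drawdowns are defined as before. Set

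$$\tau=\sigma+2\gamma,\qquad v=\sigma\tau.$$

**Proposition 3** (area law). *Consider the linear game with any $\sigma>0$, $\gamma\ge0$ and $N\ge1$.*

*(i) If $\ell_0,\ell_1>0$ and $\ell_0\ell_1>Nv/2$, then $(\ell_0+2\tau,\ell_1+2\tau)$ is attainable.*

*(ii) If $(D_0,D_1)$ is attainable, then $(D_0+2\tau)(D_1+2\tau)\ge Nv/2$.*

The intuition is geometric. With no periods left, the acceptable pairs of current losses form a rectangle of area $D_0D_1$. Each additional period rounds off the set of acceptable pairs. Up to boundary effects, it removes area $v/2$ whatever the shape of that set.

Taking $\sigma=1$ gives a result in prediction with expert advice.

**Corollary 3** (two experts). *Consider two experts with losses in $[0,1]$, and a cost $\gamma$ per unit of weight shifted. The minimax value of the largest regret over all subintervals of $N$ rounds is within $2(1+2\gamma)$ of $\sqrt{(1+2\gamma)N/2}$.*

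### 5.2 Implications for portfolios

Assume that

$$\underline\gamma\,|a-a'|\le-\log\big(1-c(a,a')\big)\le\overline\gamma\,|a-a'| .\tag{1}$$

This covers bid–ask costs, with $(\underline\gamma,\overline\gamma)=(1-e^{-\gamma},e^\gamma-1)$. It also covers Chassang's costs, with $(\underline\gamma,\overline\gamma)=(c_1,c_1/(1-c_1))$. Let $\underline\sigma$ and $\overline\sigma$ be the smaller and the larger of $\mu_+,\mu_-$. Set

$$\underline v=\underline\sigma(\underline\sigma+2\underline\gamma),\qquad\overline v=\overline\sigma(\overline\sigma+2\overline\gamma),\qquad\mathcal E=2(\overline\sigma+2\overline\gamma)+N\overline v/8.$$

**Proposition 4.** *Under (1), limits $D_0,D_1>\mathcal E$ are attainable at horizon $N$ whenever $(D_0-\mathcal E)(D_1-\mathcal E)>N\overline v/2$. Conversely, attainable limits satisfy $(D_0+\mathcal E)(D_1+\mathcal E)\ge N\underline v/2$.*

Take a sequence of problems with $\underline v/\overline v\to1$, $N\overline v\to0$, and $N\overline v/(\overline\sigma+2\overline\gamma)^2\to\infty$. Then $\mathcal E=o(\sqrt{N\overline v})$, so for fixed $\beta$,

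$$\mathcal D^*_N(\beta)\sim\sqrt{N\overline v/(2\beta)}.$$

Chassang's calibration has 260 weeks, 2% moves and costs of 20 basis points. For $\beta=1$ the formula gives about $0.25$, and the allowance $\mathcal E$ is about $0.06$.

## 6 Multi-Asset Allocation

Consider now assets $0,\dots,I$, long-only portfolios, and a drawdown limit $D_i$ against each asset. These drawdowns differ from the local-deviation drawdowns in Chassang's multi-asset section. Acquiring one dollar of any asset takes $e^\gamma$ dollars of any other.

**Assumption 1.** *The set $M\subset(0,\infty)^{I+1}$ is finite. For some $u>1$, every $x\in M$ satisfies $x^i/x^j\le u$ for all $i,j$, and $M$ contains a positive multiple of each vector in $\{1,u\}^{I+1}$.*

Let $\kappa$ be the two-asset hedging rate for $d=1/u$.

**Proposition 5.** *Fix $I$, $M$ and $\gamma$, and let Assumption 1 hold. As $\min_iD_i\to\infty$,*

$$N^*(D)\sim\frac1\kappa\int_0^\infty\prod_{i=0}^I\frac{1}{1+se^{-D_i}}\,ds .$$

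With equal limits the integral equals $e^{D_0}/I$. The minimax drawdown is therefore $\log(I\kappa N)+o(1)$.

## 7 Conclusion

The long-run frontier depends sharply on the form of trading costs. Bid–ask costs shift a logarithmic frontier through the hedging rates, while any fixed fee makes minimax drawdowns grow like $\sqrt N$.

Two questions are not settled here. When moves are small and total variance is of order one, Proposition 4 only brackets the frontier. Outside the two cases of Lemma 1, the hedging rates are characterized but not computed.

# Appendix

## A Proofs

Given a strategy, write $\rho_i(t)=\overline{\mathcal D}^i_t(\alpha)$. Nature can preserve a loss against asset $i$ by playing returns under which $i$ does best. Hence $\rho_i(t)$ is attained on an interval ending at $t$.

### A.1 Proofs for Sections 3 and 6

Let $\Theta=[1,e^\gamma]^{I+1}$, where $I=1$ in Section 3. A vector of dollar positions $h$ can be traded into $h'$, possibly discarding wealth, if and only if $\sum_i(h_i-h_i')^+\ge e^\gamma\sum_i(h_i'-h_i)^+$. Equivalently,

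$$\langle\theta,h\rangle\ge\langle\theta,h'\rangle\quad\text{for all }\theta\in\Theta.\tag{2}$$

Since (2) is linear, trading rules can be added and averaged. Discarding is harmless in upper bounds, because the same allocations without discarding earn weakly more in every period.

**Proof of Lemma 1:** (i) Take a hedge that works for the two extreme returns. Given actual relative returns, draw independent extreme returns with those means, and hold the expected position of the hedge. By independence and (2), this rule is self-financing. It delivers at least $Y_m$, because $Y_m$ is a maximum of products of returns. So only the extreme returns matter.

Running two hedges in succession gives $\pi^i_{m+n}\le\pi^i_m+\pi^i_n$, so $\pi_m^i/m\to\kappa_i$. Positivity follows from (ii), since costs can only raise $\pi_m^i$.

(ii) In the frictionless binomial market, $\pi_m^i=\mathbb EY_m$ under the martingale measure. The replicating position in $i$ is nonnegative, since continuation values increase in $Y$. By time reversal, $\mathbb EY_m=\mathbb E\max_{s\le m}S_s$. For products of i.i.d. positive variables with finite support, the identity of Spitzer (1956) states that, as power series,

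$$\sum_{m\ge0}z^m\,\mathbb E\max_{0\le s\le m}S_s=\exp\sum_{n\ge1}\frac{z^n}n\,\mathbb E\max\{1,S_n\}.$$

Let $b_n=\mathbb E\min\{1,S_n\}\le(\mathbb E\sqrt{S_1})^n$, which decays geometrically. Then $\mathbb E\max\{1,S_n\}=2-b_n$, so the right side is $(1-z)^{-2}\exp(-\sum b_nz^n/n)$. Multiply by $(1-z)^2$ and let $z\uparrow1$ to obtain the formula. Changing numeraire leaves $b_n=\mathbb E[S_n\min\{1,1/S_n\}]$ unchanged, so $\kappa_0=\kappa_1$.

(iii) With extreme returns, $Y_t=u^{j_t}$ for an integer $j_t\ge0$. Set

$$b=\frac2{2+u-e^{-2\gamma}},\qquad k=e^\gamma(1-b)(1-1/u),\qquad A=e^\gamma b(u-1).$$

Consider the rule that holds $Y_t-b>0$ in asset $i$. After an up move it spends $A$. After a down move from $Y>1$ it sells and receives $e^{-\gamma}b(1-1/u)=A-2k$. After a down move from $Y=1$ it spends $k$. Its total outlay through date $m$ is therefore

$$O_m=e^\gamma(1-b)+km+(A-k)j_m\ge km .$$

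For the upper bound, run $1+\eta$ times this rule. At date $m$, buy $(1+\eta)b$ and sell $\eta Y_m$. Since $(1+\eta)(A-k)j-\eta e^{-\gamma}u^j$ is bounded above in $j$, we get $\pi_m^i\le(1+\eta)km+C_\eta$. Hence $\kappa_i\le k$.

For the lower bound, let $\theta_t=e^{-\gamma}$ when the rule sells and $\theta_t=e^\gamma$ otherwise. Because $e^{2\gamma}<u$, the shadow price $\theta_tS_t$ rises after every up move and falls after every down move. It is thus a martingale under some measure. Valued at shadow prices, every self-financing rule is a supermartingale, and the rule above is a martingale. Therefore

$$\pi^i_m\ge\mathbb E[\theta_mY_m]\ge\mathbb E[\theta_m(Y_m-b)]=\mathbb EO_m\ge km.\qquad\square$$

Propositions 1 and 5 are proved together, with $\kappa_i=\kappa$ in the latter. Define

$$T(p)=\int_0^\infty\prod_i(1+p_is)^{-1}ds .$$

This function is decreasing and homogeneous of degree $-1$, and equals $1/L(p_0,p_1)$ when $I=1$. Both propositions assert that $N^*(D)\sim T(p)$ for $p_i=\kappa_ie^{-D_i}$.

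Let $\bar p$ and $\hat p$ be the largest and second largest coordinates of $p$. Let $P_j=\sum_{i\ne j}p_i$ and $\omega_j=-\partial T/\partial\log p_j$.

**Lemma A.1.** *(i) We have $0<\omega_j\le T$ and $\sum_j\omega_jP_j=1$. If each $\log p_j$ rises by $\delta_j\in[0,\delta]$, then $T$ falls by $e^{O(\delta)}\sum_j\omega_j\delta_j$, where the implied constant depends only on $I$.*

*(ii) If $i$ is not the index of the largest coordinate, then $p_iT\le\sqrt{p_i/\bar p}$.*

*(iii) As $\bar p\to0$, both $\bar p^{-1/2}$ and $\log(1/\hat p)$ are $o(T)$.*

**Proof:** (i) Let $\Pi(s)$ be the integrand of $T$. Then $\omega_j=\int\frac{p_js}{1+p_js}\Pi\,ds$, and $\sum_j\omega_j=T$ by homogeneity. Hence

$$\sum_j\omega_jP_j=\sum_ip_i(T-\omega_i)=-\int_0^\infty\Pi'(s)\,ds=1 .$$

Along the stated change of $p$, the integrand of $\omega_j$ varies by a factor of at most $e^{(I+2)\delta}$.

(ii) We have $T\le1/L(\bar p,p_i)\le(\bar pp_i)^{-1/2}$.

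(iii) Restricting the integral to $s\le1/\hat p$ gives $T\ge2^{-I}\log(1+\bar p/\hat p)/\bar p$. Both claims follow. $\square$

**Lemma A.2.** *There are $\varrho<1$ and $n_0$, with $I\varrho^{n_0}<1$, such that the following hold for all $n\ge n_0$. Take any strategy and any history at date $t$. Let $h_t$ be the pre-trade position, and normalize prices to 1 at that date.*

*(i) For each $j$, on some continuation, $w_tS^j_{t+n}$ dollars of asset $j$ can be traded into $h_{t+n}$.*

*(ii) Let $B\ge0$. If $w_{t+n}\ge\max_iB_iS^i_{t+n}$ on every continuation, then $h_t$ can be traded into $(1-I\varrho^n)B$.*

**Proof:** Restrict nature to extreme returns: those attaining $d$ and $u$, or the multiples of vectors in $\{1,u\}^{I+1}$. These span $\mathbb R^{I+1}$, and $\sum_x\mu_0(x)x=\mathbf 1$ for some strictly positive weights $\mu_0$. No ratio $x^i/x^l$ with $i\ne l$ is constant, so $\sum_x\mu_0(x)\sqrt{x^ix^l}<1$ by Cauchy–Schwarz.

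By continuity there is $\varrho<1$ such that, for large $n$ and all $\theta,\theta'\in\Theta$, some positive weights $\mu$ satisfy

$$\sum_x\mu(x)x^i=(\theta_i/\theta_i')^{1/n},\qquad\sum_x\mu(x)\sqrt{x^ix^l}\le\varrho\quad(i\ne l).$$

Let $\mathsf E$ denote summation against $\mu^{\otimes n}$. Apply (2) at date $t+s$ to the vector with coordinates $\theta_i^{1-s/n}(\theta_i')^{s/n}$, which lies in $\Theta$. This yields

$$\mathsf E\langle\theta',h_{t+n}\rangle\le\langle\theta,h_t\rangle,\qquad\mathsf E[\theta_i'S^i_{t+n}]=\theta_i .$$

For (i), take $\theta=\mathbf 1$, $\theta_j'=1$, and $\theta_i'=e^\gamma$ for $i\ne j$. On some path, $\langle\theta',h_{t+n}\rangle\le w_tS^j_{t+n}$, which is the claim.

For (ii), take $\theta'=\mathbf 1$ and use $\max_iy_i\ge\sum_iy_i-\sum_{i<l}\sqrt{y_iy_l}$ for $y\ge0$. For every $\theta\in\Theta$,

$$\langle\theta,h_t\rangle\ge\langle\theta,B\rangle-\varrho^n\sum_{i<l}\sqrt{B_iB_l}\ge(1-I\varrho^n)\langle\theta,B\rangle .$$

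Conclude by (2). $\square$

**Lemma A.3.** *Let $m\ge1$, $n\ge n_0$ and $t'=t+m+2n$. For every strategy and every $j$,*

$$\rho_j(t')-\rho_j(t)\ge\log\Big(1+m\sum_{i\ne j}\kappa_ie^{-\rho_i(t')}\Big)+\log(1-I\varrho^n).$$

**Proof:** Start from a history whose loss against $j$, on an interval ending at $t$, equals $\rho_j(t)$. Use $j$ as numeraire and normalize $w_t=1$. Set $\phi=e^{\rho_j(t)-\rho_j(t')}$ and $k_i=e^{-\rho_i(t')}$. On every continuation and for all $s\in[t,t']$,

$$w_s\ge\phi,\qquad w_{t'}\ge k_i\,\phi\,S^i_{t'}/S^i_s .\tag{3}$$

Nature first plays the $n$ returns given by Lemma A.2(i). The resulting position can be bought with one unit of $j$.

For the next $m$ periods, nature plays arbitrary extreme returns under which all assets other than $j$ move together. Let $Y$ be their common lookback value over these periods.

Now apply Lemma A.2(ii) to the last $n$ periods. By (3), we may take $B_j=\phi$ and $B_i=\phi k_iY$ for $i\ne j$. So at date $t+n+m$ the position can be traded into $\phi'$ of asset $j$ and $\phi'k_iY$ of each other asset, where $\phi'=(1-I\varrho^n)\phi$.

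Merge the assets other than $j$ into one, which preserves (2). Subtract $\phi'$ units of $j$ throughout. The result delivers $\phi'\sum_{i\ne j}k_i$ lookbacks over $m$ periods from capital $1-\phi'$. By Lemma 1(i) and the definition of $\kappa_i$,

$$1-\phi'\ge\phi'\,m\sum_{i\ne j}\kappa_ik_i .$$

Rearranging gives the claim. $\square$

**Proof of Propositions 1 and 5:** *Necessity.* Suppose a strategy attains $D$ at horizon $N$. Let $p_i(t)=\kappa_ie^{-\rho_i(t)}\ge p_i$, and fix $\varepsilon\in(0,1)$.

Consider a date $t$ with $\bar p(t)\le\eta$. Set $m=\lceil\bar p(t)^{-1/2}\rceil$, and let $n\ge n_0$ be minimal with $I\varrho^n\le\bar p(t)^3$. We claim that, if $\eta$ is small and $t\ge m+2n$,

$$T(p(t))-T(p(t-m-2n))\ge(1-\varepsilon)(m+2n).\tag{4}$$

Evaluate $P_j$ and $\omega_j$ at $p(t)$, and let $o(1)$ refer to $\eta\to0$. Going back $m+2n$ periods raises every $\log p_j$ weakly. By Lemma A.3, the rise is at least $(1-o(1))mP_j$ whenever $P_j\ge\bar p(t)^2$.

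The case $P_j<\bar p(t)^2$ can occur only for the largest coordinate. Then $\omega_jP_j\le TP_j\le I\sqrt{\bar p(t)}$ by Lemma A.1(ii).

Since $T$ is decreasing, we may replace the actual rises by these lower bounds, which are $o(1)$. By Lemma A.1(i), $T$ falls by at least $(1-o(1))m$. As $n=o(m)$, (4) follows.

Starting from $N$, step back as long as (4) applies, and let $t_0$ be the date reached. Then

$$(1-\varepsilon)(N-t_0)\le T(p(N))\le T(p).$$

It remains to show that $t_0=o(T(p))$ as $\bar p\to0$ with $\eta$ fixed. There are two cases.

- If $\bar p(t_0)\le\eta$ and $t_0<m+2n$, then $t_0=O(\bar p^{-1/2})$.
- If $p_i(t_0)>\eta$ for some $i$, choose $j\ne i$ with $p_j\ge\hat p$. Apply Lemma A.3 with $m=1$ and a fixed $n$ such that $(1+\eta)(1-I\varrho^n)>1$. It shows that $\rho_j$ grows at least linearly up to date $t_0$. Hence $t_0=O(D_j)=O(\log(1/\hat p))$.

In both cases Lemma A.1(iii) gives $t_0=o(T(p))$. Thus $\limsup N^*/T(p)\le1$.

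*Sufficiency.* Fix $\varepsilon\in(0,1)$. Choose $m$ such that $K_i:=(1+\varepsilon)\kappa_im>\pi_m^i$ for all $i$, and fix hedges with capital $K_i$. Divide time into blocks of $m$ periods. Date $s$ belongs to block $b$ if $(b-1)m<s\le bm$, and date 0 belongs to block 1.

Take shares $q_{i,b}\in(0,\eta]$, for $b=1,\dots,J$, that satisfy

$$q_{i,b-1}=\frac{q_{i,b}}{1-\sum_{j\ne i}q_{j,b}} .\tag{5}$$

The investor enters block $b$ with $H^j_b$ units of each asset $j$, starting from any positive holdings. For every $i\ne j$, she puts $q_{i,b}H_b^j$ of these units into lookback hedges from $j$ into $i$.

The positions of a hedge are bounded in units of its funding asset. So for small $\eta$, her total holdings are nonnegative. Moreover, at every date $s$ of block $b$, her wealth is within a factor $e^{\varepsilon}$ of $V_b(s)=\sum_jH_b^jS_s^j$. At the end of the block,

$$H^i_{b+1}\ge\Big(1-\sum_{j\ne i}q_{j,b}\Big)H_b^i+\frac{q_{i,b}}{K_i}\sum_{j\ne i}H^j_b\,\frac{S^j_s}{S^i_s}\quad\text{for every date $s$ of block $b$.}$$

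For small $\eta$, this implies $H^i_{b+1}\ge(q_{i,b}/K_i)V_b(s)/S_s^i$. By (5), it also implies $H^i_{b'}\ge H^i_{b+1}\,q_{i,b'-1}/q_{i,b}$ for $b'>b$. Thus, for $s$ in block $b$ and $t$ in a later block $b'\le J$,

$$\frac{w_t}{S_t^i}\ge e^{-\varepsilon}H^i_{b'}\ge e^{-2\varepsilon}\,\frac{q_{i,J}}{K_i}\,\frac{w_s}{S_s^i}.\tag{6}$$

Losses within one block are bounded by a constant. Hence, for large limits, $D$ is attained at horizon $mJ$ if $q_{i,J}=e^{2\varepsilon}K_ie^{-D_i}=e^{2\varepsilon}(1+\varepsilon)mp_i$.

Start from this vector and iterate (5) backward until some coordinate exceeds $\eta$. Let $J$ be the number of iterations. By Lemma A.1(i), each iteration lowers $T$ by $1+O(\eta)$. The last vector has one coordinate above $\eta$ and another at least $\hat p$. Its value of $T$ is therefore at most $1/L(\eta,\hat p)=o(T(p))$. By homogeneity,

$$mJ\ge\big(1-O(\varepsilon)-O(\eta)-o(1)\big)\,T(p).$$

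Let $\bar p\to0$, then $\eta\to0$, then $\varepsilon\to0$. $\square$

**Proof of Corollary 1:** Proposition 1 gives $N^*(D_0,D_0)\sim e^{D_0}/L(\kappa_0,\kappa_1)$. For $\beta>1$, it gives $N^*(D_0,\beta D_0)\sim(\beta-1)D_0e^{D_0}/\kappa_0$. Inverting these relations yields both expansions.

For the last claim, use $q_{i,b}=1/(b+b_0)$ with $b_0\ge1/\eta$. These shares satisfy (5) and do not depend on $N$. Apply (6) with $J=\lceil N/m\rceil$ and a smaller $\varepsilon$. $\square$

### A.2 Proofs for Section 4

Let $z=\log(a/(1-a))\in[-\infty,\infty]$. Between trades, $z$ moves with the relative log-price. It rises by at most $\mu_+$ and falls by at most $\mu_-$ per period.

**Proof of Proposition 2:** *Necessity.* Fix $\varepsilon<\min\{1,f\}$. We first show that, for a constant $C$, every strategy satisfies

$$\rho_1(t')-\rho_1(t)\ge\frac{(f-\varepsilon)\,\nu\,(t'-t)}{\rho_0(t')+C}-f\qquad(t\le t').\tag{7}$$

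Let $\rho=\rho_0(t')$, and choose $B>0$ with $e^{1+\mu_--B}\le\varepsilon$. Start from a history attaining $\rho_1(t)$ on an interval ending at $t$. Split the next $t'-t$ periods into spells, starting a new one at each trade. Within a spell, nature plays $u$ until $z\ge\rho+B$, and then plays $d$ until the spell ends.

During the first $k=\lceil(\rho+1)/\mu_-\rceil$ down moves of a spell, $z$ stays above $B-1-\mu_-$. So over these moves the investor gains at most $\varepsilon$ against asset 1. If all $k$ moves occurred, she would lose at least $k\mu_--\varepsilon>\rho$ against asset 0, which is impossible. A spell therefore has fewer than $k$ down moves.

A spell also has at most $(\rho+B)/\mu_++1$ up moves made at $z\ge0$, and these bring no gain against asset 1. Together with the down moves, they last at most $(\rho+C)/\nu$ periods for a suitable $C$.

Every remaining period is an up move at $z<0$, which loses at least $\delta=\log\frac{2u}{1+u}>0$ against asset 1. Enlarge $C$ so that $f\nu/C\le\delta$. Then a spell that begins with a trade loses at least $(f-\varepsilon)\nu/(\rho+C)$ per period on average. Only the first spell may lack the fee. This proves (7), and the symmetric inequality holds too.

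Now suppose that $D$ is attained at horizon $N$, and set $U_i=\rho_i+C$. Cut $[0,N]$ into windows, closing a window as soon as $\rho_0$ has risen by $\varepsilon D_0$. There are at most $1+1/\varepsilon$ windows, and in each the increment $\Delta U_0$ is at most $\varepsilon D_0+f+\mu_-$. On a window $[t,t']$,

$$\Delta(U_0U_1)=U_0(t')\Delta U_1+U_1(t')\Delta U_0-\Delta U_0\,\Delta U_1 .$$

Apply (7) and its mirror image, and sum over windows:

$$(D_0+C)(D_1+C)\ge2(f-\varepsilon)\nu N-(1+1/\varepsilon)f(D_0+D_1+2C)-(\varepsilon D_0+f+\mu_-)D_1 .$$

Divide by $D_0D_1$. Let the limits grow, then let $\varepsilon\to0$.

*Sufficiency.* Take $B>0$ large enough that $e^{-f}(1+e^{2B})\ge1+e^B$, and set $f'=f+\log(1+e^{-B})$. Let $\ell_i(t)=g_i\sqrt t$, where $g_0g_1=2f'\nu$. Start at $z=0$. Let $z_t$ be the pre-trade log-odds at date $t$. Let $\overline z_t$ and $\underline z_t$ be the extremes of $z$ since the last trade, including its post-trade value. The investor makes only two kinds of trade.

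- Type 0: if $z_t\ge2B$ and $\overline z_t-z_t\ge\ell_0(t)$, she resets $z$ to $B$.
- Type 1: if $z_t\le-2B$ and $z_t-\underline z_t\ge\ell_1(t)$, she resets $z$ to $-B$.

A type 0 trade does not reduce her holding of asset 0. A type 1 trade multiplies that holding by at least $e^{-f'}$.

Between a type 1 trade at date $t$ and the preceding trade, $z$ has fallen by at least $\ell_1(t)$ and then risen by at least $\ell_1(t)$. This takes at least $\ell_1(t)/\nu$ periods. Since $\ell_1$ is increasing, the number of type 1 trades in $(s^*,N]$ is, for any date $s^*$, at most

$$1+\int_{s^*}^N\frac{\nu\,dr}{\ell_1(r)}=1+\frac{\ell_0(N)-\ell_0(s^*)}{f'} .$$

Take $s\le t\le N$. Let $s^*$ be the first date in $[s,t]$ at which $z<2B$ or a trade occurs, and let $s^*=t$ if there is none. The type 0 rule was not triggered in $[s,s^*)$, so $z_s-z_{s^*}\le\ell_0(s^*)+\mu_-$. The same quantity bounds the loss against asset 0 over $[s,s^*]$.

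If $s^*<t$, then after any trade at $s^*$ we have $z\le2B$. The holding of asset 0 is then worth at least $w_{s^*}e^{-f}/(1+e^{2B})$, and only type 1 trades reduce it afterwards. Adding up, the loss over $[s,t]$ is at most

$$\ell_0(N)+\mu_-+f+f'+\log(1+e^{2B}).$$

By symmetry, $\overline{\mathcal D}_N^i\le g_i\sqrt N+C_B$ for both $i$ and all $N$. So $D$ is attainable whenever $D_0,D_1>C_B$ and $(D_0-C_B)(D_1-C_B)\ge2f'\nu N$. Finally, $f'\to f$ as $B\to\infty$. $\square$

**Proof of Corollary 2:** Take $g_0=g_1$ and $B$ large in the strategy above. It does not depend on $N$, and lower costs only reduce its drawdowns. The converse follows from Proposition 2. $\square$

### A.3 Proofs for Section 5

In the linear game, a strategy for two values of $\xi$ extends to the interval between them with no increase in drawdowns. To see this, draw independent two-point moves whose means are the actual moves, and hold the expected allocation. By convexity of the cost, each period's gain is at least the expected gain. We may therefore take $\xi_t=\pm\sigma$.

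**Proof of Proposition 3(i):** *Step 1: a backward construction.* A configuration consists of numbers $l_0,l_1$ and a finitely supported random pair $(X,\zeta)$. Here $X$ lies in a translate of $2\sigma\mathbb Z$ and $\zeta=\pm1$. We require that $Z=X+\gamma\zeta$ have mean $l_1-l_0$. Define

$$Q=l_0^2+l_1^2-\mathbb EZ^2=2l_0l_1-\operatorname{Var}Z .$$

We use three operations.

- *Spread.* Draw $\zeta'=\pm1$ with conditional mean $\gamma\zeta/(\sigma+\gamma)$, and set $X'=X+\sigma\zeta'$. Then $Z'=X+(\sigma+\gamma)\zeta'$ has conditional mean $Z$ and conditional variance $(\sigma+\gamma)^2-\gamma^2=v$. So $Q$ falls by exactly $v$.
- *Fold down.* This is allowed when $b=\max X\ge l_1+\sigma+\gamma$. Move all mass at $X=b$ to $(b-2\sigma,-1)$, and lower $l_1$ by the resulting fall in $\mathbb EZ$. On the moved mass, $Z>Z'$ and $Z+Z'\ge2l_1\ge l_1+l_1'$. So $Q$ changes by $\mathbb E[(Z-Z')(Z+Z'-l_1-l_1')]\ge0$.
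- *Fold up.* This is the mirror image. It is allowed when $\min X\le-l_0-\sigma-\gamma$, and it lowers $l_0$.

Let $\mathcal C_0$ have $l_i=\ell_i$, $\zeta=1$, and $Z$ constant. Obtain $\mathcal C_{n+1}$ from $\mathcal C_n$ by one spread, followed by folds until none is allowed.

During the first $N$ rounds, $2l_0l_1\ge Q\ge2\ell_0\ell_1-Nv>0$. Each operation changes at most one $l_i$, so both stay positive. Consequently no fold is allowed when $X$ is constant. Each fold thus shortens the range of $X$ by $2\sigma$, and folding terminates. In every $\mathcal C_n$ with $n\le N$,

$$0<l_i\le\ell_i,\qquad-l_0-\sigma-\gamma<X<l_1+\sigma+\gamma .\tag{8}$$

*Step 2: a hedging inequality.* For a midpoint $x$ of the lattice of $\mathcal C_n$, define the affine function

$$\Lambda_n^x(y)=-l_0+\mathbb E[(y-Z)\mathbf 1_{X<x}]=y-l_1+\mathbb E[(Z-y)\mathbf 1_{X>x}].$$

Its slope is $\mathbb P(X<x)\in[0,1]$. We claim that, for a midpoint $x$ of $\mathcal C_{n+1}$ and $x'=x\pm\sigma$,

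$$\Lambda^x_{n+1}(y)\ge\Lambda_n^{x'}(y)\quad\text{whenever }|y-x|\le\sigma+\gamma .\tag{9}$$

Consider the spread first, and condition on $(X,\zeta)$ in $\mathcal C_n$. If $X\ne x$, the contribution to $\Lambda^x$ after spreading equals the contribution to $\Lambda^{x'}_n$. If $X=x$, the contribution after spreading is the chord of $y\mapsto(y-Z)^+$ over $[x-\sigma-\gamma,x+\sigma+\gamma]$. On that interval the chord dominates both $0$ and $y-Z$.

Next, a fold down cannot lower $\Lambda^x(y)$. Use the first expression for $\Lambda^x$. Mass that already had $X<x$ sees $Z$ fall. Mass that newly has $X<x$ contributes $y-(x-\sigma-\gamma)\ge0$. Folds up are symmetric, by the second expression. This proves (9).

*Step 3: the strategy.* At date $t$, the investor keeps a marker $x_t$. It is a midpoint of $\mathcal C_{N-t}$ lying in $[\min X-\sigma,\max X+\sigma]$. She sets $a_{t+1}$ equal to the slope of $\Lambda^{x_t}_{N-t}$. The next marker is $x_t+\xi_{t+1}$, clipped to the corresponding interval for $\mathcal C_{N-t-1}$. Define

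$$U_t^0=-\Lambda_{N-t}^{x_t}(x_t),\qquad U_t^1=x_t+U_t^0 .$$

For $x>\max X$, the slope is 1, $U^1=l_1$ and $U^0=l_1-x$. So clipping from above keeps the slope and $U^1$, and raises $U^0$. Clipping from below is symmetric.

Evaluate (9) at $y=x'\pm\gamma$. With $g_t=a_t\xi_t-\gamma|a_{t+1}-a_t|$, we obtain

$$U_t^0-U^0_{t-1}\ge-g_t,\qquad U_t^1-U^1_{t-1}\ge\xi_t-g_t .$$

The two expressions for $\Lambda$, together with (8), give

$$-\sigma-\gamma-\max\{\sigma,\gamma\}\le U_t^0\le\ell_0+(\gamma-\sigma)^+,$$

and likewise for $U^1_t$ with $\ell_1$. Over any interval, the sum of the $g_t$ exceeds the actual gain by at most $\gamma$. Every loss against asset $i$ is therefore at most $\ell_i+2\gamma+2\max\{\sigma,\gamma\}\le\ell_i+2\tau$. $\square$

**Proof of Proposition 3(ii):** Fix a strategy attaining $D$. For a history of length $t$, let $R^i\in[0,\rho_i(t)]$ be the largest loss against $i$ over intervals ending at $t$, and let $b=a_t-\frac12$. For $\zeta=\pm1$, define

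$$G_t^\zeta(x)=\max\Big[\min\Big\{R^0+\frac x2,\;R^1-\frac x2\Big\}-\zeta\gamma b\Big],\qquad m_i^\zeta(t)=\max\,[R^i-\zeta\gamma b],$$

where the maxima run over histories of length $t$. Since $R^0,R^1\ge0$,

$$G_t^\zeta(x)=m_0^\zeta(t)+\frac x2\ \text{ for }x\le-\rho_0(t),\qquad G_t^\zeta(x)=m_1^\zeta(t)-\frac x2\ \text{ for }x\ge\rho_1(t).\tag{10}$$

*Step 1: one period.* Take a history attaining $G_t^\zeta(x)$. Let $b'$ be the next value of $b$, and extend the history by $\xi=\sigma\zeta'$. When $x$ is replaced by $x+\xi$, both terms in the minimum change by at least $\gamma|b'-b|-b'\xi$. Therefore

$$G^{\zeta'}_{t+1}(x+\sigma\zeta')\ge G_t^\zeta(x)+\zeta\gamma b+\gamma|b'-b|-(\sigma+\gamma)\zeta'b' .$$

Average over $\zeta'$ with mean $\gamma\zeta/(\sigma+\gamma)$. The right side becomes at least $G_t^\zeta(x)$. Adding the cases $\zeta=\pm1$ gives

$$G_t^+(x)+G_t^-(x)\le G^+_{t+1}(x+\sigma)+G^-_{t+1}(x-\sigma).\tag{11}$$

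*Step 2: integration.* Define

$$F_t(x)=\frac{G_t^+(x)+G_t^-(x)-|x|}2,\qquad J_t=[-\rho_0(t)-\sigma,\ \rho_1(t)+\sigma],\qquad A_t=\int_{J_t}F_t .$$

Let $e_0=\gamma+m_0^--m_0^+$ and $e_1=\gamma+m_1^+-m_1^-$. By (10), the shifts in (11) change the integral of $G^+_{t+1}+G^-_{t+1}$ over $J_{t+1}$ by exactly $\sigma[e_0(t+1)+e_1(t+1)]-v$. Hence

$$\int_{J_{t+1}}F_t\le A_{t+1}-\frac v2+\frac\sigma2\,[e_0(t+1)+e_1(t+1)].\tag{12}$$

For $x\ge\rho_1(t)$ we have $F_t(x)\ge\rho_1(t)-x$, and symmetrically on the left. Each increment $\delta_i=\rho_i(t+1)-\rho_i(t)$ lies in $[0,\sigma+\gamma]$. So the left side of (12) is at least $A_t-\frac12(3\sigma+\gamma)(\delta_0+\delta_1)$.

*Step 3: the terms $e_i$.* Take a history attaining $m_0^-(t)$, let $a'$ be the next allocation, and extend the history by $-\sigma$. The new values $R^0$ and $b'$ satisfy $R^0+\gamma b'\ge m_0^-(t)+\sigma a'$. This gives

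$$\Delta:=m_0^-(t+1)-m_0^-(t)\ge\sigma a',\qquad m_0^+(t+1)\ge m_0^-(t)+\gamma-2\gamma a' .$$

Thus $\sigma e_0(t+1)\le\sigma(\Delta+2\gamma a')\le\tau\Delta$. Summing over $t$ gives $\sigma\sum_{t=1}^Ne_0(t)\le\tau(D_0+\gamma)$. Symmetrically, $\sigma\sum_{t=1}^Ne_1(t)\le\tau(D_1+\gamma)$.

*Step 4: summation.* We have $A_0=-\sigma^2$. Also,

$$F_N(x)\le\min\Big\{\rho_0(N)+\frac x2,\ \rho_1(N)-\frac x2\Big\}-\frac{|x|}2+\frac\gamma2,$$

which integrates to $A_N\le D_0D_1-\sigma^2+\frac\gamma2(D_0+D_1+2\sigma)$. Summing (12) over $t$ now yields

$$\frac{Nv}2\le D_0D_1+2(\sigma+\gamma)(D_0+D_1)+\gamma(\sigma+\tau)\le(D_0+2\tau)(D_1+2\tau).\qquad\square$$

**Proof of Corollary 3:** Let $\xi_t$ be the loss of expert 0 minus that of expert 1. This is the linear game with $\sigma=1$. Apply Proposition 3 with equal limits. $\square$

**Proof of Proposition 4:** Let $\xi_t=\log(x_t^1/x_t^0)$. By Jensen's inequality and Hoeffding's lemma,

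$$a\xi\le\log(1-a+ae^\xi)\le a\xi+\xi^2/8 .$$

The logistic function has slope at most $1/4$, so $|a_{t^-}-a_{t-1}|\le\overline\sigma/4$.

Compare the investor's one-period log-return relative to asset 0 with her gain in the linear game. It is at least the linear gain under cost $\overline\gamma$, minus $\overline v/8$. It is at most the linear gain under cost $\underline\gamma$, plus $\overline v/8$.

The first comparison and Proposition 3(i), applied to $(\overline\sigma,\overline\gamma)$, prove attainability.

Conversely, restrict a strategy attaining $D$ to the two extreme returns. By the second comparison, it attains $D_i+N\overline v/8$ in the linear game with moves $\{\log d,\log u\}$ and cost $\underline\gamma$. Averaging extends this guarantee to $[-\underline\sigma,\underline\sigma]$. Proposition 3(ii) concludes. $\square$
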